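# Absolute Continuity of the Risk Spectrum and the Stability of Unregularized Gradient Descent-Ascent in Risk-Averse Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which spectral risk measures the concavifying parameter in the descent-ascent method of Velho, Auriol and Bonalli can be set to zero. We consider bounded spectra, constant step sizes and exact expectations. The costs are $C^2$ compact perturbations of the control energy and satisfy a bounded-density condition. We show that local stability is governed by an effective Hessian, from which the curvature due to the singular part of the spectrum is missing. It follows that step sizes can be chosen to stabilize each minimizer with quadratic growth, in every such problem, if and only if the spectrum is absolutely continuous. For these spectra, when all critical points are nondegenerate, the iterates converge in norm from any bounded set once the descent step is small enough. For every other spectrum, including that of the CV@R, we give a control system whose risk-averse cost is a strongly convex quadratic and whose minimizer is unstable for all step sizes.

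**Keywords:** Gradient descent-ascent, Spectral risk measures, Risk-averse control, Stability

## 1. Introduction

A coherent risk measure is a maximum of expectations over a set of densities. A risk-averse control problem is therefore a game between a control and a density $\zeta$. Velho, Auriol and Bonalli [1] solve this game by gradient descent-ascent. Since the payoff is linear in $\zeta$, they make it concave by replacing $\zeta$ with $\zeta-\gamma\zeta^2$. Their analysis yields weak limit points that are critical up to $O(\gamma)$, and requires a descent step that shrinks with $\gamma$. Yet $\gamma=0$ works just as well in their experiments with the Conditional Value-at-Risk (CV@R). This raises a question: *for which risk measures is $\gamma$ superfluous?*

General min-max theory does not answer it. The convergence theorem [2] behind [1] needs strong concavity. Without it, the plain method reaches approximate stationarity with steps that depend on the accuracy [3], and smoothed or perturbed variants give better guarantees [4]. When the Hessian in the maximizing variable is nondegenerate, strict local minimax points are stable under a large enough step ratio [5, 6]. In degenerate games this can fail [7, 8]. Here that Hessian is zero for every risk measure, so it cannot distinguish between them. Among methods designed for risk measures, [9] smooths a spectral risk, [10] treats convex losses with momentum and varying steps, and [11] solves a regularized subproblem at each iteration.

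In this paper, we answer the question for spectral risk measures with bounded spectrum $\psi$, under the regularity and density assumptions of Section 3. Our contribution has three parts.

1. At each critical point we identify an operator $H_{\rm ac}$. If it is positive definite, the method with $\gamma=0$ converges locally for small descent steps. If it has a negative eigenvalue, the point is unstable for all step sizes.
2. If $\psi$ is absolutely continuous, $H_{\rm ac}$ is the Hessian of the risk-averse cost. If moreover all critical points are nondegenerate, then for small descent steps the whole sequence converges in norm to an exact critical point.
3. If $\psi$ is not absolutely continuous, even if it is continuous, an explicit system has a unique minimizer with quadratic growth that no step sizes stabilize. For the CV@R, arbitrarily small random errors then prevent convergence to it almost surely, uniformly for small $\gamma\ge0$.

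Several ingredients have precedents. The conditional covariance formula for the Hessian of the CV@R is known for linear portfolios [12], [13, Theorem 3.2]. Second-order epi-derivatives of integral functionals on $L^2$ are computed pointwise [14], whereas bang-bang problems have additional curvature concentrated on null sets [15]. The gap between $H_{\rm ac}$ and the true Hessian is of this nature. The convexity argument in Lemma A.2 parallels the stability estimate for Lipschitz transport maps [16]. Invariant cones and escape under noise [17] are classical. To our knowledge, the stability criterion and the resulting classification of risk measures are new.

Section 2 collects preliminaries, and Section 3 states the problem and defines $H_{\rm ac}$. Section 4 recalls the algorithm and differentiates its projection step. Section 5 contains the stability and convergence theorems, and Section 6 the example and the classification. The longer proofs are in the Appendix.

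## 2. Notations and Preliminary Results

We work on an atomless probability space and write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega,\mathbb R)$. Controls belong to a separable Hilbert space $\mathcal U$ with norm $|\cdot|$. Both scalar products are written $\langle\cdot,\cdot\rangle$. The constant $C$ may change from line to line.

A random variable $Y$ has distribution function $F_Y$ and quantile function $q_Y$. If $Y$ has a density $p_Y$, its *rank* $S=F_Y(Y)$ is uniform on $(0,1)$, and $Y=q_Y(S)$ a.s.

For a bounded nondecreasing function $\chi$ on $(0,1)$, set $\operatorname{osc}\chi=\chi(1^-)-\chi(0^+)$ and

$$
\rho_\chi(Y)=\int_0^1\chi\,q_Y\,ds=\chi(0^+)\mathbb E Y+\int_{(0,1)}\min_z\big\{(1-s)z+\mathbb E(Y-z)_+\big\}\,d\chi(s).\tag{1}
$$

The minimum is attained at $z=q_Y(s)$. We use the following standard facts [18, Chapter 6].

- The functional $\rho_\chi$ is continuous and sublinear. The set $\partial\rho_\chi(Y)$ consists of the maximizers of $\langle\cdot,Y\rangle$ over $\partial\rho_\chi(0)$.
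- Subdifferentials add: $\partial\rho_{\chi_1+\chi_2}=\partial\rho_{\chi_1}+\partial\rho_{\chi_2}$.
- If $S$ is uniform and $Y$ is a nondecreasing function of $S$, then $\chi(S)\in\partial\rho_\chi(Y)$.
- Every $\zeta\in\partial\rho_\chi(0)$ satisfies $\|\zeta\|\le\|\chi\|_{L^2(0,1)}$, because $\|\zeta\|^2\le\rho_\chi(\zeta)$.

A *spectral risk measure* is $\rho=\rho_\psi$ with $\psi\ge0$ and $\int\psi=1$. We take $\psi$ bounded, which amounts to the assumption of [1] that $\rho$ is finite on $L^1$. We write $\mathcal A=\partial\rho(0)$; its elements have mean one and values in $[0,\sup\psi]$. The Lebesgue decomposition of $d\psi$ on $(0,1)$ is

$$d\psi=\psi'(s)\,ds+d\psi_{\rm sing},$$

and $\psi$ is absolutely continuous when $d\psi_{\rm sing}=0$. For $\mathrm{CV@R}_\alpha$ with $0<\alpha<1$, we have $\psi=\alpha^{-1}\mathbf 1_{[1-\alpha,1)}$, so $d\psi$ is purely singular.

**Lemma 2.1.** *Let $Y\in L^2$ have a density and rank $S$, and let $V$ take finitely many values. Then $Y+tV$ has a density. If $S_t$ is its rank, then as $t\downarrow0$,*

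$$
\frac{S_t-S}{t}\to p_Y(Y)\big(V-\mathbb E[V|Y]\big)\ \text{ a.s.},\qquad
\frac{q_{Y+tV}(s)-q_Y(s)}t\to\mathbb E[V|Y=q_Y(s)]\ \text{ a.e.}
$$

*Moreover $|q_{Y+tV}-q_Y|\le t\|V\|_\infty$. Almost surely, $|q_Y(S_t)-q_Y(S)|\le2t\|V\|_\infty$ and $q_Y'(S)p_Y(Y)=1$.*

*Proof.* Let $v_i$ be the values of $V$, and set $F_i(y)=\mathbb P(Y\le y,V=v_i)$. Then $F_{Y+tV}(y)=\sum_iF_i(y-tv_i)$ is absolutely continuous. For almost every $y$ under the law of $Y$, all the $F_i$ are differentiable at $y$ and $p_Y(y)>0$. At such a point, for every real $\tau$,

$$F_{Y+tV}(y+t\tau)=F_Y(y)+t\,p_Y(y)\big(\tau-\mathbb E[V|Y=y]\big)+o(t).$$

Taking $\tau=V$ gives the first limit. Taking $\tau$ on either side of $\mathbb E[V|Y=y]$ gives the second. The bounds follow from monotonicity of quantiles and from $Y+tV=q_{Y+tV}(S_t)$. The last identity comes from differentiating $F_Y(q_Y(s))=s$. ∎

**Lemma 2.2.** *Let $Y\in L^2$ have a density and rank $S$. If $\zeta_i\in\partial\rho_\chi(0)$ and $\langle\chi(S)-\zeta_i,Y\rangle\to0$, then $\zeta_i\to\chi(S)$ in norm. In particular, subgradients at points tending to $Y$ converge to $\chi(S)$, and $\rho_\chi$ is Fréchet differentiable at $Y$.*

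*Proof.* Any weak limit point $\zeta$ lies in $\partial\rho_\chi(Y)$. For finitely valued $V$, monotonicity of the subdifferential gives $\langle\chi(S_t)-\zeta,V\rangle\ge0$. Letting $t\downarrow0$ and using both $V$ and $-V$, we get $\zeta=\chi(S)$. The convergence is strong because $\|\zeta_i\|\le\|\chi(S)\|$. ∎

## 3. Problem Formulation

### 3.1. Setting

Our model is Setting B of [1], in which $X_u$ solves a control affine stochastic differential equation and

$$J(u)=\frac c2|u|^2+J_X(u),\qquad J_X(u)=\int_0^Tf(t,X_u(t))\,dt+g(X_u(T)),\qquad c>0.$$

The problem is to minimize $\Phi(u)=\rho(J(u))$. We use the dynamics only through two assumptions, which are in force from now on.

**(H1)** The map $J_X:\mathcal U\to L^2$ is nonnegative and of class $C^2$. Both $J_X$ and its differential $J_X'$ send weakly convergent sequences to norm convergent ones. Moreover $J'(u)h=\langle\nabla J(u),h\rangle$ with $\nabla J(u)\in L^2(\Omega,\mathcal U)$.

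**(H2)** For each $u$, the cost $J(u)$ has a density, and

$$M(u)=\operatorname*{ess\,sup}_z\ p_{J(u)}(z)\,\mathbb E\big[1+|\nabla J(u)|^3\,\big|\,J(u)=z\big]<\infty .$$

Assumption (H1) is the compactness property of [1, Section 5.2], with one more derivative. Assumption (H2) says that the noise reaches the cost. It holds if the density and $\nabla J(u)$ are bounded. By integration by parts [19, Section 2.1], it also holds if $J(u)$ and $|\nabla J(u)|^2$ are smooth in Malliavin's sense and $J(u)$ is nondegenerate. No uniformity in $u$ is required.

By Lemma 2.2, $\partial\rho(J(u))$ has a single element $\zeta_u$, and

$$\nabla\Phi(u)=J'(u)^*\zeta_u=cu+J_X'(u)^*\zeta_u.\tag{2}$$

The last term sends weakly convergent sequences to norm convergent ones. Thus $\Phi$ is $C^1$ for every spectrum.

### 3.2. The effective Hessian

Fix a critical point $u^*$ of $\Phi$, and set

$$Z=J(u^*),\qquad G=\nabla J(u^*),\qquad B=J'(u^*),\qquad M=M(u^*).$$

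Let $p$, $q$ and $S$ be the density, quantile function and rank of $Z$. Then $\zeta^*:=\zeta_{u^*}=\psi(S)$. Let $H$ be the Hessian of $u\mapsto\langle\zeta^*,J(u)\rangle$ at $u^*$. The operator $B$ is Hilbert–Schmidt. The operator $H-cI$ is compact, since it is the derivative of a compact map.

We define the *effective Hessian*

$$H_{\rm ac}=H+\mathbb E\big[k\operatorname{Cov}(G\,|\,Z)\big],\qquad k=\psi'(S)\,p(Z).\tag{3}$$

The second term is of trace class because $\mathbb E[k|G|^2]\le M\int\psi'$. For the CV@R, $k=0$ and $H_{\rm ac}=H$.

**Proposition 3.1.** *For small $x$, we have $\Phi(u^*+x)\le\Phi(u^*)+C|x|^2$. If $\psi$ is absolutely continuous, then*

$$\Phi(u^*+x)=\Phi(u^*)+\tfrac12\langle H_{\rm ac}x,x\rangle+o(|x|^2).$$

The proof, in Appendix A.1, uses a splitting of the spectrum that we also need later. For $\kappa>0$, set

$$\psi_\kappa(s)=\int_0^s\min(\psi',\kappa q'),\qquad\chi_\kappa=\psi-\psi_\kappa,\qquad\omega_\kappa=\operatorname{osc}\chi_\kappa .$$

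The functions $\psi_\kappa$, $\chi_\kappa$ and $\kappa q-\psi_\kappa$ are nondecreasing. With $\Pi V=V-\mathbb E[V|Z]$ and $k_\kappa=\min(k,\kappa)$, set

$$K_\kappa=B^*k_\kappa\Pi B,\qquad H_\kappa=H+K_\kappa .$$

Since $q'>0$ a.e., dominated convergence gives, as $\kappa\to\infty$,

$$\|H_{\rm ac}-H_\kappa\|\le\mathbb E[(k-\kappa)_+|G|^2]\to0,\qquad\omega_\kappa\to\int_{(0,1)}d\psi_{\rm sing}.\tag{4}$$

## 4. Ascent-Descent Algorithm

### 4.1. Update rule

Let $\mathcal P$ be the $L^2$ projection onto $\mathcal A$. Given $u_0\in\mathcal U$, $\zeta_0\in\mathcal A$ and steps $\eta,\beta>0$, the algorithm of [1] is

$$
\begin{aligned}
u_{n+1}&=u_n-\eta\,J'(u_n)^*(\zeta_n-\gamma\zeta_n^2),\\
\zeta_{n+1}&=\mathcal P\big(\zeta_n+\beta(1-2\gamma\zeta_n)J(u_n)\big).
\end{aligned}\tag{5}
$$

Except in Theorem 6.3, **we take $\gamma=0$**. We use repeatedly that

$$\mathcal P(\zeta+N)=\zeta\iff\zeta\in\partial\rho(N).\tag{6}$$

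In particular, the equilibria of (5) are the pairs $(u^*,\zeta_{u^*})$ with $\nabla\Phi(u^*)=0$. Stability means Lyapunov stability in $\mathcal U\times\mathcal A$ for the norm topology.

We also need the ascent step for a frozen cost, $\hat\zeta_{i+1}=\mathcal P(\hat\zeta_i+\beta Y)$ with $\hat\zeta_0\in\mathcal A$. The values $\langle\hat\zeta_i,Y\rangle$ are nondecreasing. For every $\zeta\in\mathcal A$, we have $2\beta\langle\zeta-\hat\zeta_{i+1},Y\rangle\le\|\hat\zeta_i-\zeta\|^2-\|\hat\zeta_{i+1}-\zeta\|^2$. Summing gives

$$\rho(Y)-\langle\hat\zeta_N,Y\rangle\le\frac{2\|\psi\|_{L^2(0,1)}^2}{\beta N}.\tag{7}$$

### 4.2. Differential of the projection

The following formula, proved in Appendix A.2, shows where the singular part of the spectrum is lost.

**Proposition 4.1.** *Let $Y=\zeta^*+\beta Z$. As $t\downarrow 0$, uniformly for $V$ in compact subsets of $L^2$,*

$$\frac{\mathcal P(Y+tV)-\zeta^*}{t}\to\mathcal DV,\qquad\mathcal D=\frac{k}{k+\beta}\,\Pi .$$

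This is a Hadamard derivative, and the spectrum of $\mathcal D$ may contain $1$. The usual linearization theorems therefore do not apply. Indeed, in infinite dimensions, a linearly unstable fixed point can be stable [20]. We treat the nonlinear iteration directly.

## 5. Convergence Results

### 5.1. Local stability

**Theorem 5.1.** *Assume (H1)–(H2), and let $u^*$ be a critical point of $\Phi$.*

1. *Suppose $H_{\rm ac}$ is positive definite. For every $\beta>0$ there are $r,\eta_0>0$ such that, for $\eta\le\eta_0$, the equilibrium $(u^*,\zeta^*)$ is stable. Every trajectory with $|u_0-u^*|\le r$ and $\zeta_0\in\mathcal A$ converges to it in norm, and $\sum_n|u_n-u^*|^2<\infty$.*
2. *Suppose $H_{\rm ac}$ has a negative eigenvalue. For all $\eta,\beta>0$ there are $h\in\mathcal U$ and $r>0$ such that, for every $t\ne0$, the trajectory from $(u^*+th,\zeta^*)$ satisfies $\sup_n|u_n-u^*|\ge r$.*

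Part 2 is proved in Appendix A.4. For part 1, write

$$x_n=u_n-u^*,\quad w_n=\zeta_n-\zeta^*,\quad g_n=J'(u_n)^*\zeta_n,\quad d_n=\frac{\zeta_{n+1}-\zeta_n}\beta,\quad\mathcal L_n=\langle\zeta_n,J(u_n)\rangle .$$

The idea is to split the density according to $\psi=\psi_\kappa+\chi_\kappa$. The first component follows the control and produces the restoring force $K_\kappa x_n$. The second produces a force $y_n$ that need not follow the control, but whose work is compensated by the variation of $\|w_n\|^2$. The next lemma, proved in Appendix A.3, makes this precise.

**Lemma 5.2.** *Fix $\beta,\kappa,\varepsilon>0$. There are $r,\eta_0,C>0$ with the following property. If $\eta\le\eta_0$ and $|x_n|\le r$, there exist $y_n\in\mathcal U$ and $\delta_n\ge0$ such that, with $m_n^2=|x_n|^2+\delta_n$,*

$$
\begin{aligned}
&\text{(a)}\quad|y_n|^2\le16M\omega_\kappa\delta_n,\\
&\text{(b)}\quad|g_n-H_\kappa x_n-y_n|\le\varepsilon m_n+C\|d_n\|,\\
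&\text{(c)}\quad\tfrac1{2\beta}\big(\|w_{n+1}\|^2-\|w_n\|^2\big)\le\langle y_n,x_n\rangle-\delta_n+\varepsilon m_n^2+C\|d_n\|^2,\\
&\text{(d)}\quad\|d_n\|^2\le\tfrac2\beta(\mathcal L_{n+1}-\mathcal L_n)+C\eta\,m_n^2 .
\end{aligned}
$$

*Moreover, if $m_n\to0$ and $d_n\to0$, then $w_n\to0$.*

**Lemma 5.3.** *Fix $\beta,\kappa>0$. Suppose that a bounded self-adjoint operator $Q$ and a constant $c_0>0$ satisfy*

$$\langle Qx,H_\kappa x\rangle+\langle(Q-I)x,y\rangle+\delta\ge2c_0(|x|^2+\delta)\tag{8}$$

*whenever $\delta\ge0$ and $|y|^2\le16M\omega_\kappa\delta$. Then there are $r,\eta_0,\Lambda>0$ such that*

$$\mathcal V_n=\frac{\langle Qx_n,x_n\rangle}{2\eta}+\frac{\|w_n\|^2}{2\beta}-\Lambda\big(\mathcal L_n-\Phi(u^*)\big)$$

*satisfies $\mathcal V_{n+1}\le\mathcal V_n-c_0m_n^2$ whenever $\eta\le\eta_0$ and $|x_n|\le r$. For such $\eta$, any trajectory with $|x_n|\le r$ for all large $n$ converges to $(u^*,\zeta^*)$, and $\sum|x_n|^2<\infty$.*

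*Proof.* Apply Lemma 5.2 with $(1+\|Q\|)\varepsilon\le c_0/4$. The increment of the first term of $\mathcal V_n$ is $-\langle Qx_n,g_n\rangle+\frac\eta2\langle Qg_n,g_n\rangle$. By (a) and (b), $|g_n|\le C(m_n+\|d_n\|)$. By (b), (c), (8) and Young's inequality, the increment of the first two terms is at most

$$-\big(\tfrac32c_0-C\eta\big)m_n^2+C_1\|d_n\|^2,$$

with $C_1$ independent of $\eta$. Take $\Lambda=2C_1/\beta$, apply (d), and reduce $\eta_0$. This proves the decrease.

If the trajectory remains in the ball, $\mathcal V_n$ and $\mathcal L_n$ are bounded. Hence $\sum m_n^2<\infty$, and (d) gives $\sum\|d_n\|^2<\infty$. The last assertion of Lemma 5.2 concludes. ∎

*Proof of Theorem 5.1, part 1.* Since $H_{\rm ac}-cI$ is compact, $H_{\rm ac}$ is coercive. By (4), so is $H_\kappa$ for some $\kappa$. Thus (8) holds with $Q=I$, whatever the size of $\omega_\kappa$.

Reduce $r$ so that Proposition 3.1 gives $\mathcal L_n-\Phi(u^*)\le C|x_n|^2$ when $|x_n|\le2r$. For small $\eta$, we then have on this ball

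$$\eta\mathcal V_n\ge\tfrac14|x_n|^2+\tfrac\eta{2\beta}\|w_n\|^2,\tag{9}$$

and $|x_n|\le r$ implies $|x_{n+1}|\le2r$. If $|x_0|\le r/2$, then $\eta\mathcal V_0\le r^2/8+C\eta\le r^2/4$ for every $\zeta_0\in\mathcal A$. By induction $|x_n|\le r$ for all $n$, and Lemma 5.3 gives convergence. Stability follows from (9), because $\mathcal V_0$ is continuous in $(u_0,\zeta_0)$ and vanishes at the equilibrium. ∎

### 5.2. Global convergence for absolutely continuous spectra

**Theorem 5.4.** *Assume (H1)–(H2). Suppose that $\psi$ is absolutely continuous and that $H_{\rm ac}$ is invertible at every critical point of $\Phi$. For all $R,\beta>0$ there is $\eta_0>0$ such that, for $\eta\le\eta_0$, every trajectory with $|u_0|\le R$ converges in norm to an equilibrium $(u^*,\zeta^*)$, and $\sum_n|u_n-u^*|^2<\infty$.*

*Proof.* **Step 1: neighborhoods of critical points.** At a critical point, (4) shows that $H_\kappa$ tends to an invertible operator and that $\omega_\kappa\to0$. Thus (8) holds with $Q=H_\kappa$ for large $\kappa$. By Lemma 5.3, for small $\eta$, a trajectory that eventually stays near this point converges to it. Applied to constant trajectories, this shows that critical points are isolated.

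Let $\Phi_0=\sup_{|u|\le R+1}\Phi$. Since $\Phi(u)\ge\frac c2|u|^2$, some closed ball $\mathcal B$ contains all points within distance $1$ of $\{\Phi\le\Phi_0+1\}$. By (2), $\nabla\Phi$ is uniformly continuous on $\mathcal B$, and every sequence in $\mathcal B$ with $\nabla\Phi\to0$ has a norm convergent subsequence.

Hence $\mathcal B$ contains finitely many critical points $u^i$. For each $s>0$, we have $|\nabla\Phi|\ge b(s)>0$ on $\mathcal B$ outside the open balls of radius $s$ around them. Choose $r$ such that the closed balls of radius $r$ around the $u^i$ are disjoint and Lemma 5.3 applies in each. It remains to trap the trajectory in one of these balls.

**Step 2: tracking.** Suppose $u_{n-N},\dots,u_n\in\mathcal B$. Compare the last $N$ ascent steps with the frozen iteration for $Y=J(u_n)$. Since $J$ is Lipschitz on $\mathcal B$ and $\mathcal P$ is nonexpansive, (7) gives

$$\rho(J(u_n))-\langle\zeta_n,J(u_n)\rangle\le C/N+CN^2\eta .$$

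A small left-hand side forces $\|\zeta_n-\zeta_{u_n}\|$ to be small, uniformly on $\mathcal B$. Indeed, along a sequence of counterexamples we may assume that the controls converge weakly to some $u$. Both densities then form maximizing sequences for $J_X(u)$, so both tend to $\zeta_u$ by Lemma 2.2.

Consequently $|g_n-\nabla\Phi(u_n)|$ is as small as we wish for $n\ge N$, if $N$ is large and then $\eta$ is small.

**Step 3: trapping.** Let $\vartheta=\min\{1/2,\ r\,b(r/2)/20\}$. Choose $s<r/4$ such that $|\Phi-\Phi(u^i)|\le\vartheta$ within distance $2s$ of each $u^i$. Call the open balls of radius $s$ around the $u^i$ *small*.

Choose $N$, and then $\eta_0$, so that two properties hold while $\Phi(u_n)\le\Phi_0+1$. First, steps are shorter than $\min(s,1/N)$; in particular $\Phi(u_n)\le\Phi_0$ for $n\le N$. Second, by Step 2, every step with $n\ge N$ that starts outside the small balls satisfies

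$$\Phi(u_n)-\Phi(u_{n+1})\ge\tfrac12|\nabla\Phi(u_n)|\,|u_{n+1}-u_n|\ge\tfrac14\eta\,b(s)^2.\tag{10}$$

Consider two consecutive visits to small balls from time $N$ on, around $u^i$ and then $u^j$. Between them, $\Phi\le\Phi(u^i)+\vartheta$. Suppose the trajectory leaves the ball of radius $r$ around $u^i$ in between, as it must if $j\neq i$. It then travels at least $r/4$ by steps starting in $\{r/2\le|u-u^i|\le r\}$, so

$$\Phi(u^j)\le\Phi(u^i)+2\vartheta-r\,b(r/2)/8<\Phi(u^i).$$

The visited critical values therefore never increase. By induction, $\Phi(u_n)\le\Phi_0+2\vartheta$ for all $n$, so these estimates remain valid. By (10) and $\Phi\ge0$, the small balls are visited infinitely often. Only finitely many exits can occur, since each lowers the critical value. The trajectory thus eventually stays in one ball of radius $r$. ∎

## 6. An Explicit Example

### 6.1. System presentation

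Take $T=1$, $\mathcal U=L^2(0,1)$, a scalar Wiener process $W$ and a parameter $\ell>0$. The state $(\theta,\xi_1,\xi_2)$ starts at zero and solves

$$d\theta=u\,dt,\qquad d\xi_1=\sqrt2\cos(2\pi t)\,dW,\qquad d\xi_2=\sqrt2\sin(2\pi t)\,dW.$$

With the state evaluated at time $1$, set

$$A=\xi\sqrt{\frac{1-e^{-|\xi|^2}}{|\xi|^2}},\qquad J(u)=\tfrac12|u|^2+2+A_1\cos\ell\theta+A_2\sin\ell\theta.\tag{11}$$

One may think of $\ell\theta$ as a heading and of $A$ as a gust of wind. The terminal cost is positive and smooth with bounded derivatives, so this system belongs to Setting B of [1].

The vector $\xi$ is standard Gaussian. Hence $A$ is rotation invariant, and $\sqrt{1-|A|^2}=e^{-|\xi|^2/2}$ is uniform on $(0,1)$. Thus $A$ is distributed as the planar projection of a uniform point on the unit sphere. In particular, $A_1\cos\ell\theta+A_2\sin\ell\theta$ is uniform on $[-1,1]$ for every $\theta$.

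Assumption (H1) holds because $J_X$ is a smooth function of $\theta=\langle u,\mathbf 1\rangle$. Assumption (H2) holds because the density is bounded by $1/2$ and $|\nabla J(u)|\le|u|+\ell$.

### 6.2. Results

**Proposition 6.1.** *For the cost (11) and every bounded spectrum, $\Phi(u)=\Phi(0)+\frac12|u|^2$. At $u^*=0$,*

$$H_{\rm ac}=I-\ell^2\Big(\int_{(0,1)}s(1-s)\,d\psi_{\rm sing}(s)\Big)\,\mathbf 1\otimes\mathbf 1 .$$

*Proof.* The first claim follows from law invariance. At $u^*=0$, we have $Z=2+A_1$, $S=(1+A_1)/2$, $p(Z)=1/2$ and $G=\ell A_2\mathbf 1$. Also $\mathbb E[A_2|Z]=0$ and $\mathbb E[A_2^2|Z]=(1-A_1^2)/2=2S(1-S)$. Therefore

$$\mathbb E[k\operatorname{Cov}(G|Z)]=\ell^2\Big(\int_0^1s(1-s)\psi'(s)\,ds\Big)\mathbf 1\otimes\mathbf 1 .$$

Finally, $H=I-\ell^2\,\mathbb E[\psi(S)A_1]\,\mathbf 1\otimes\mathbf 1$, and integration by parts gives $\int_0^1\psi(s)(2s-1)\,ds=\int s(1-s)\,d\psi(s)$. ∎

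Up to a constant, the function being minimized is the same for all spectra. Only the behavior of the algorithm differs. We can now answer the question of the introduction. A local minimizer has *quadratic growth* if $\Phi(u^*+x)\ge\Phi(u^*)+c'|x|^2$ for some $c'>0$ and all small $x$.

**Theorem 6.2.** *For a spectral risk measure with bounded spectrum $\psi$, and for the algorithm (5) with $\gamma=0$, the following are equivalent.*

1. *The spectrum $\psi$ is absolutely continuous.*
2. *In every problem satisfying (H1)–(H2), every local minimizer with quadratic growth gives an asymptotically stable equilibrium, for every $\beta>0$ and all sufficiently small $\eta>0$.*
3. *For every $\ell>0$, the minimizer of (11) gives a stable equilibrium for at least one pair $\eta,\beta>0$.*

*Proof.* Under 1, Proposition 3.1 and quadratic growth make $H_{\rm ac}$ positive definite, and Theorem 5.1 gives 2. Clearly 2 implies 3. If 1 fails, the integral in Proposition 6.1 is positive. For large $\ell$, $H_{\rm ac}$ then has a negative eigenvalue, so 3 fails by Theorem 5.1. ∎

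For the CV@R, the failure occurs from every initial point and persists under a small concavifying term. The proof is in Appendix A.5.

**Theorem 6.3.** *Let $\rho=\mathrm{CV@R}_\alpha$ with $0<\alpha<1$, and assume (H1)–(H2). Let $u^*$ be a critical point near which $J$ is bounded in $L^\infty$, and let $h$ be an eigenvector of $H$ with negative eigenvalue. Add an error $\epsilon_nh$ to the control update in (5), where the $\epsilon_n$ are independent real random variables with atomless laws on an auxiliary probability space.*

*For all $\eta,\beta>0$ there are $r,\gamma_0>0$, independent of these laws, such that for every $\gamma\in[0,\gamma_0]$ and every initial point,*

$$\limsup_n|u_n-u^*|\ge r\quad\text{almost surely.}$$

The errors may tend to zero arbitrarily fast. For the CV@R, the integral in Proposition 6.1 equals $1-\alpha$, so the theorem applies to (11) when $\ell^2(1-\alpha)>1$. The good behavior observed in [1] for tiny $\gamma$ and fixed steps therefore does not extend to all of Setting B. This does not conflict with the theorems of [1], in which $\eta$ shrinks with $\gamma$.

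## 7. Conclusion and future directions

Under (H1)–(H2), the bounded spectra for which the concavifying parameter can always be dropped, in the sense of Theorem 6.2, are exactly the absolutely continuous ones. For the CV@R, stability depends on the Hessian $H$ of the reweighted expectation, which can be indefinite at a strict minimizer of the risk. Averaging $\mathrm{CV@R}_\alpha$ uniformly over a short interval of levels removes this obstruction: the resulting risk measure is coherent and has a Lipschitz spectrum.

Our results concern exact expectations, and the threshold $\eta_0$ is not explicit. A quantitative version for finitely many sampled paths would be useful. We also leave open the case where $H_{\rm ac}$ is positive semidefinite and singular, the extension of Theorem 6.3 to other singular spectra, and coherent risk measures that are not spectral.

## Appendix A. Technical proofs

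### A.1. Splitting the spectrum and proof of Proposition 3.1

Set $\Gamma_\chi(V)=\rho_\chi(Z+V)-\rho_\chi(Z)-\langle\chi(S),V\rangle\ge0$.

**Lemma A.1.** *For bounded nondecreasing $\chi$, we have $\Gamma_\chi(Bx)\le4M(\operatorname{osc}\chi)|x|^2$. If $\chi(S)+w\in\partial\rho_\chi(0)$, then $|B^*w|^2\le16M(\operatorname{osc}\chi)\langle-w,Z\rangle$.*

*Proof.* Using $z=q(s)$ in (1), we get

$$\Gamma_\chi(V)\le\int\mathbb E\big(|V|-|Z-q(s)|\big)_+\,d\chi(s).$$

Let $t=|x|$, so that $|Bx|\le t|G|$. We have $(t|G|-|y|)_+\le(1+|G|^3)\min(t,t^3/y^2)$. By (H2), the expectation is at most $M\int_{\mathbb R}\min(t,t^3/y^2)\,dy=4Mt^2$. For the second claim, use $\langle w,Z+Bx\rangle\le\Gamma_\chi(Bx)$ and optimize over $x$. ∎

**Lemma A.2.** *Fix $\kappa,\varepsilon>0$. There are $r,C>0$ such that, if $|x|\le r$, $\nu\in L^2$ and $\psi_\kappa(S)+w\in\partial\rho_{\psi_\kappa}(Z+\nu)$, then*

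$$\|w\|\le2\kappa\|\nu\|,\qquad|B^*w-K_\kappa x|\le\varepsilon|x|+C\|\nu-Bx\|.$$

*Proof.* We have

$$\tfrac12\|w\|^2\le-\langle w,\psi_\kappa(S)\rangle\le-\kappa\langle w,Z\rangle\le\kappa\langle w,\nu\rangle .$$

The first inequality is $\|\psi_\kappa(S)+w\|\le\|\psi_\kappa(S)\|$. The second holds because $\kappa Z-\psi_\kappa(S)$ is a nondecreasing function of $S$. The third expresses maximality at $Z+\nu$. This proves the first bound.

Suppose the second bound fails for $r=1/i$ and $C=i$, at points $(x_i,\nu_i,w_i)$. The first bound then forces $t_i=|x_i|>0$ for large $i$, and $\|\nu_i-Bx_i\|=o(t_i)$. Since $B$ is compact, we may assume that $Bx_i/t_i$ and $\nu_i/t_i$ converge in norm to some $V$, and that $w_i/t_i$ converges weakly to some $R$.

Let $V'$ be finitely valued, and let $S_t$ be the rank of $Z+tV'$. Increments of $\psi_\kappa$ are bounded by those of $\kappa q$. Lemma 2.1 and bounded convergence therefore give

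$$\frac{\psi_\kappa(S_t)-\psi_\kappa(S)}t\to k_\kappa\Pi V'\quad\text{in }L^2.$$

Monotonicity of $\partial\rho_{\psi_\kappa}$ between $Z+\nu_i$ and $Z+t_iV'$ yields, in the limit,

$$\langle R-k_\kappa\Pi V',V-V'\rangle\ge0.$$

By density this holds for all $V'\in L^2$. Letting $V'$ tend to $V$ along arbitrary directions, as in Minty's argument, gives $R=k_\kappa\Pi V$. Since $B^*$ is compact, $(B^*w_i-K_\kappa x_i)/t_i\to0$, a contradiction. ∎

*Proof of Proposition 3.1.* Write $J(u^*+x)=Z+Bx+R(x)$ with $\|R(x)\|=O(|x|^2)$. By Lemma 2.2,

$$\rho(Z+Bx+R(x))=\rho(Z+Bx)+\langle\zeta^*,R(x)\rangle+o(|x|^2).$$

Since $B^*\zeta^*=0$, it follows that

$$\Phi(u^*+x)-\Phi(u^*)=\tfrac12\langle Hx,x\rangle+\Gamma_{\psi_\kappa}(Bx)+\Gamma_{\chi_\kappa}(Bx)+o(|x|^2).$$

Integrating Lemma A.2 along the segment from $0$ to $x$ gives $\Gamma_{\psi_\kappa}(Bx)=\frac12\langle K_\kappa x,x\rangle+o(|x|^2)$. Lemma A.1 gives $0\le\Gamma_{\chi_\kappa}(Bx)\le4M\omega_\kappa|x|^2$. This proves the first claim, and (4) gives the second. ∎

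### A.2. Proof of Proposition 4.1

We have $Y=(\psi+\beta q)(S)$, and $q$ is strictly increasing. Thus $Y$ has rank $S$, it generates the same $\sigma$-algebra as $Z$ up to null sets, and $q_Y=\psi+\beta q$ a.e. Moreover $Z$ is a Lipschitz function of $Y$. Lipschitz functions preserve null sets, so $Y$ has a density.

Let $V$ be finitely valued, and let $S_t$ be the rank of $Y+tV$. Increments of $\psi$ are bounded by those of $\psi+\beta q$. By Lemma 2.1 and bounded convergence,

$$\frac{\psi(S_t)-\psi(S)}t\to\frac{\psi'(S)}{\psi'(S)+\beta q'(S)}\,\Pi V=\mathcal DV\quad\text{in }L^2.$$

It remains to compare $\psi(S_t)$ with $\mathcal P(Y+tV)$. Let $\varphi$ be bounded and Lipschitz. For small $t$, the variable $N_t=(\beta q+t\varphi\circ q)(S_t)$ is a nondecreasing function of $S_t$. By (6), $\mathcal P(\psi(S_t)+N_t)=\psi(S_t)$. Since $Y+tV=q_{Y+tV}(S_t)$,

$$\frac{\|\mathcal P(Y+tV)-\psi(S_t)\|}t\le\Big\|\frac{q_{Y+tV}-q_Y}t-\varphi\circ q\Big\|_{L^2(0,1)}\to\|\mathbb E[V|Z]-\varphi(Z)\|.$$

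The limit can be made arbitrarily small by the choice of $\varphi$. This proves the claim for finitely valued $V$. The difference quotients are $1$-Lipschitz in $V$, so the convergence extends to $L^2$ and is uniform on compact sets. ∎

### A.3. Proof of Lemma 5.2

Set $j_n=J(u_n)-Z=Bx_n+O(|x_n|^2)$ and $\nu_n=j_n-d_n$. By (6), $\zeta_{n+1}\in\partial\rho(Z+\nu_n)$. We may therefore write $w_{n+1}=w'+w''$ with

$$\psi_\kappa(S)+w'\in\partial\rho_{\psi_\kappa}(Z+\nu_n),\qquad\chi_\kappa(S)+w''\in\partial\rho_{\chi_\kappa}(Z+\nu_n).$$

Define $y_n=B^*w''$ and $\delta_n=-\langle w'',Z\rangle\ge0$. Lemma A.1 gives (a), and maximality gives $\langle w'',\nu_n\rangle\ge\delta_n$. Since $w''$ is bounded, Lemmas A.2 and 2.2 give, for every $\varepsilon'>0$,

$$\|w'\|\le C(|x_n|+\|d_n\|),\qquad\|w''\|\le\varepsilon'+C_{\varepsilon'}\sqrt{\delta_n}.\tag{12}$$

This proves the last assertion of the lemma. It also gives $|x_n|\,\|w''\|=o(m_n)$, where $o$ refers to $r\to0$, uniformly in $\zeta_n$ and $\eta$.

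For (b), insert $\zeta_n=\zeta^*+w'+w''-\beta d_n$ into $g_n$:

$$g_n=Hx_n+B^*w'+y_n+o(m_n)+O(\|d_n\|).$$

Now apply Lemma A.2 with $\varepsilon/2$, using $\|\nu_n-Bx_n\|\le C|x_n|^2+\|d_n\|$, and reduce $r$.

The left-hand side of (c) is at most

$$
\begin{aligned}
\langle w_{n+1},d_n\rangle&=\langle w',d_n\rangle+\langle w'',j_n\rangle-\langle w'',\nu_n\rangle\\
&\le\|w'\|\,\|d_n\|+\langle y_n,x_n\rangle+o(m_n^2)-\delta_n .
\end{aligned}
$$

Then (12) and Young's inequality give (c).

For (d), maximality of $\zeta_{n+1}$ at $J(u_n)-d_n$ gives $\langle d_n,J(u_n)\rangle\ge\|d_n\|^2$. Expanding $J(u_n-\eta g_n)$, we obtain

$$\mathcal L_{n+1}-\mathcal L_n\ge\beta\|d_n\|^2-\eta|g_n|\big(|g_n|+C\|d_n\|\big)-C\eta^2|g_n|^2 .$$

By (a) and (b), $|g_n|\le C(m_n+\|d_n\|)$. Hence (d) holds for small $\eta$. ∎

### A.4. Proof of Theorem 5.1, part 2

**Lemma A.3.** *Let $\mathbf A$ be a bounded operator on a Hilbert space whose spectrum avoids a circle $|\lambda|=\mu>1$. Let $\mathcal E_+$ and $\mathcal E_-$ be the spectral subspaces outside and inside this circle. Fix $z^\circ\notin\mathcal E_-$ and $C_0>0$. There are $\varepsilon_0,C_1>0$ with the following property. If $z_0\in\mathbb Rz^\circ$, $e_0=0$, and for all $i<n$*

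$$|z_{i+1}-\mathbf Az_i|\le C_0e_i+\varepsilon_0|z_i|,\qquad0\le e_{i+1}\le(1+\varepsilon_0)e_i+\varepsilon_0|z_i|,\tag{13}$$

*then $e_n\le C_1|z_n|$, and $|z_i|\le C_1\mu^{i-n}|z_n|$ for $i\le n$.*

*Proof.* In an equivalent norm, $\mathbf A$ expands $\mathcal E_+$ by at least $\mu_+>\mu$ and has norm at most $\mu_-<\mu$ on $\mathcal E_-$. Choose $L\ge1$, depending only on $z^\circ$, with $|z_0^-|\le L|z_0^+|$. Suppose that $|z_i^-|\le L|z_i^+|$ and $e_i\le\sqrt{\varepsilon_0}|z_i^+|$. Then (13) gives

$$
\begin{aligned}
|z_{i+1}^+|&\ge(\mu_+-C\sqrt{\varepsilon_0})|z_i^+|,\\
|z_{i+1}^-|&\le(\mu_-L+C\sqrt{\varepsilon_0})|z_i^+|,\\
e_{i+1}&\le(\sqrt{\varepsilon_0}+C\varepsilon_0)|z_i^+|.
\end{aligned}
$$

For small $\varepsilon_0$, the two supposed inequalities propagate and $|z_{i+1}^+|\ge\mu|z_i^+|$. The claims follow. ∎

**Step 1: the linearization is unstable.** Let $a=k/(k+\beta)$, so that $\mathcal D=a\Pi$ is self-adjoint with $0\le\mathcal D\le I$. On $\mathcal U\times L^2$, define

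$$\mathbf A(x,w)=\big(x-\eta Hx-\eta B^*w,\ \mathcal D(w+\beta Bx)\big).$$

For $\lambda>1$, consider the norm continuous family of self-adjoint operators

$$\Sigma(\lambda)=\frac{\lambda-1}\eta I+H+B^*\frac{\beta a}{\lambda-a}\Pi B .$$

As $\lambda\downarrow1$, the multiplier $\beta a/(\lambda-a)$ increases to $k$. Hence $\Sigma(\lambda)$ has a negative direction for $\lambda$ near $1$. It is coercive for large $\lambda$, so the bottom of its spectrum vanishes at some $\lambda_*>1$.

Take unit vectors $x_i$ with $\Sigma(\lambda_*)x_i\to0$. Then $\big(x_i,\frac{\beta a}{\lambda_*-a}\Pi Bx_i\big)$ are approximate eigenvectors of $\mathbf A$ for $\lambda_*$, which therefore lies in its spectrum.

The operator $\mathbf A$ is a compact perturbation of $\operatorname{diag}((1-\eta c)I,\mathcal D)$. By the analytic Fredholm theorem, its spectrum outside the closed unit disc is countable. Choose a circle of radius $\mu\in(1,\lambda_*)$ that avoids it. Let $\pi_+\neq0$ be the spectral projection onto $\mathcal E_+$.

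There is $h$ with $\pi_+(h,0)\ne0$. Otherwise every vector of $\mathcal E_+$ has the form $\pi_+(0,w)$, and $\mathbf A^n\pi_+(0,w)=\pi_+(0,\mathcal D^nw)$ stays bounded, which is impossible. Apply Lemma A.3 with $z^\circ=(h,0)$ and $C_0=1+\eta\|B\|$.

**Step 2: a finite-dimensional approximation of the density.** Fix $\varepsilon>0$. Choose a finite-rank operator $\tilde B$ with $\|B-\tilde B\|\le\varepsilon$. Choose a finitely valued function $\tilde a$ of $Z$ with $0\le\tilde a\le1$ and $|a-\tilde a|\le\varepsilon$. The self-adjoint operator $\tilde{\mathcal D}=\tilde a\Pi$ has finite spectrum. Hence the range of $\tilde B$ lies in a finite-dimensional $\tilde{\mathcal D}$-invariant subspace $F$.

Along the trajectory from $(u^*+th,\zeta^*)$, define

$$\tilde w_0=0,\qquad\tilde y_n=\tilde w_n+\beta\tilde Bx_n\in F,\qquad\tilde w_{n+1}=\tilde{\mathcal D}\tilde y_n .$$

Set $z_n=(x_n,\tilde w_n)$ and $e_n=\|w_n-\tilde w_n\|$. With $Y=\zeta^*+\beta Z$ and $j_n=J(u_n)-Z$, we have $w_{n+1}=\mathcal P(Y+w_n+\beta j_n)-\zeta^*$. Nonexpansiveness gives

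$$e_{n+1}\le e_n+\beta\|j_n-\tilde Bx_n\|+\|\mathcal P(Y+\tilde y_n)-\zeta^*-\tilde{\mathcal D}\tilde y_n\|.$$

Proposition 4.1 holds uniformly on the unit sphere of $F$. Also $g_n=Hx_n+B^*w_n+o(|x_n|)$ as $(x_n,w_n)\to0$. Consequently, with $C$ independent of $\varepsilon$,

$$e_{n+1}\le e_n+(C\varepsilon+o(1))|z_n|,\qquad|z_{n+1}-\mathbf Az_n|\le C_0e_n+(C\varepsilon+o(1))|z_n|.$$

Fix $\varepsilon$ small, and then $r_1>0$, such that (13) holds whenever $|z_i|+e_i\le r_1$. Neither choice depends on $t$.

**Step 3: escape.** Since $z_0\ne0$, Lemma A.3 shows that there is a first $n$ with $|z_n|+e_n>r_1$, and that $|z_n|\ge r_1/(1+C_1)$. Let $\bar r=\max_{i\le n}|x_i|$. The same lemma gives $|x_i|\le(\bar r\,C_1\mu^{i-n}|z_n|)^{1/2}$. By the definition of $\tilde w_n$,

$$|z_n|\le C\sum_{i\le n}|x_i|\le C\sqrt{\bar r\,|z_n|}.$$

Thus $\bar r$ is bounded below by a positive constant independent of $t$. ∎

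### A.5. Proof of Theorem 6.3

For the CV@R, $\mathcal P(Y')$ is the truncation of $Y'-\tau$ to $[0,1/\alpha]$, where the constant $\tau$ makes the mean equal to one. At $Y=\zeta^*+\beta Z$, the result $\zeta^*$ takes only the values $0$ and $1/\alpha$. Since $Y$ has no atoms, $Y-\tau\notin[0,1/\alpha]$ a.s. for every admissible $\tau$.

If $Y_i\to Y$ in $L^2$, the corresponding constants are bounded, and their limit points are admissible for $Y$. Hence $\mathbb P(\mathcal P(Y_i)\ne\zeta^*)\to0$. For $Y'$ and $Y''$ near $Y$, the two projections therefore agree outside an event $E$ of small probability. Firm nonexpansiveness of $\mathcal P$ gives

$$\|\mathcal P(Y')-\mathcal P(Y'')\|\le\|\mathbf 1_E(Y'-Y'')\|.\tag{14}$$

Consider two states $(u,\zeta)$ and $(u',\zeta')$ in a closed bounded neighborhood $\mathcal N$ of $(u^*,\zeta^*)$, updated with the same error. Set $z=u-u'$ and $e=\|\zeta-\zeta'\|$, and denote the updated quantities by $z_{\rm new}$ and $e_{\rm new}$. Below, $o(1)$ refers to $\mathcal N$ shrinking and $\gamma\to0$. Since $J$ is $C^2$,

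$$|z_{\rm new}-(I-\eta H)z|\le Ce+o(1)|z|.$$

In the ascent step, first change $\zeta$ to $\zeta'$, using the $L^\infty$ bound on $J$. Then change $u$ to $u'$, using (14). This gives

$$e_{\rm new}\le(1+C\gamma)e+C\big(\|\mathbf 1_E|G|\,\|+o(1)\big)|z|=(1+C\gamma)e+o(1)|z|.$$

The operator $I-\eta H$ has countable spectrum, and $h$ is an eigenvector with eigenvalue greater than $1$. Thus Lemma A.3 applies with $z^\circ=h$ for small $\mathcal N$ and $\gamma_0$. Suppose two trajectories have equal densities at some time, controls differing by a nonzero multiple of $h$, and the same later errors. By the lemma, they cannot both remain in $\mathcal N$ from that time on.

Given all errors other than $\epsilon_n$, at most one value of $\epsilon_n$ therefore keeps the trajectory in $\mathcal N$ from time $n+1$ on. By independence and Fubini's theorem, this event has probability zero. Taking a union over $n$, the trajectory is almost surely outside $\mathcal N$ infinitely often.

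Finally, suppose that $|u_n-u^*|\le r$ for all large $n$. Comparing the last $N$ ascent steps with the frozen iteration for $Z$, we deduce from (7) that, for large $n$,

$$\langle\zeta^*-\zeta_n,Z\rangle\le C/N+CN(r+\gamma).$$

Choose $N$ large, and then $r$ and $\gamma_0$ small. By Lemma 2.2, the trajectory eventually remains in $\mathcal N$. This event has probability zero. ∎
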